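# Sharp Rates for Shapley-based Data Valuation via Learned Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value (SV) is a standard way to price training data, and a learned model of the utility can replace much of the retraining it requires. Wang, Yang and Jia showed that if the model has mean absolute error $\eta$ and its error distribution has density ratio $K$, then permutation sampling on $n$ points incurs an additional $\ell_1$ error of $O(\eta nK)$. We reduce this to $O(\eta(1+\log K))$, or to $O(\eta(\sqrt n+\log K))$ if only the magnitudes of the errors are smooth. Both bounds are sharp. We then give an estimator with no irreducible error, and a lower bound for all adaptive algorithms that matches it up to constant factors at every polynomial retraining budget. When the signed errors are smooth, $O(n\varepsilon^{-2}\log(2+\log K))$ retrainings suffice for $\ell_1$ error $\varepsilon$. The best earlier guarantees are quadratic in $n$.

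## 1 Introduction

Valuing a dataset by the SV requires the performance of a learning algorithm on many subsets of the data (Ghorbani & Zou, 2019; Jia et al., 2019). Wang et al. (2021) proposed to predict most of these scores with a learned model. Their main theorem bounds the resulting error when the prediction errors have a smooth distribution. The bound contains a term that further sampling does not remove, and this term is linear both in the number of data points and in the density ratio of the errors.

In this work we determine how much such a predictor can help. First, we find the correct size of that term, for the same estimator and under the same hypothesis (Theorem 1). Second, we remove the term with an estimator that decides, for each subset size, whether to retrain, to correct the predictor, or to trust it (Theorem 2). Third, we prove that this estimator is minimax optimal, up to constant factors in the error and in the budgets, whenever the number $m$ of retrainings is polynomial in $n$ (Theorem 3). For larger budgets, up to $2^{n/4}$, our bounds differ by at most a factor $O(\sqrt{\log m})$.

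## 2 Background and Related Work

Let $N=\{1,\dots,n\}$ be the dataset and $v:2^N\to[0,1]$ the utility. The SV $\phi(v)_i$ is the expected change in utility when $i$ joins its predecessors in a uniformly random order. Permutation sampling (Castro et al., 2009) averages these changes over independent orders. We call an evaluation of $v$ a *retraining*, and an evaluation of the utility model $\hat v=v+x$ a *prediction*.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ is larger than an absolute constant.

**Smooth errors.** The error $x\in\mathbb R^{2^N}$ is random. Its law may depend on $v$. As in the analysis of Wang et al., it is independent of the estimator's random choices.

Put $r=\|x\|_1$ and $\eta_r=r/2^n$. Conditionally on $r$, define:

- $H_r$, the logarithm of the ratio between the supremum and the infimum of the density of $x$ on the $\ell_1$-sphere;
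- $L_r$, the same quantity for the vector of magnitudes $|x|$ on the simplex.

Either is infinite if the density does not exist, and always $L_r\le H_r$. We call $x$ **$(\eta,L,H)$-smooth** if almost surely $\eta_r\le\eta$, $L_r\le L$ and $H_r\le H$.

Wang et al. (2021, Theorem 1) assume that the conditional density lies between $\kappa_0(r)$ and $\kappa_1(r)$. Write $K_r=\kappa_1(r)/\kappa_0(r)$. Their statement concerns the signed error, so that $H_r\le\log K_r$. Their proof needs only $L_r\le \log K_r$. We keep both parameters in order to cover both versions.

They use $O(n^2\varepsilon^{-2}\log(n/\delta))$ samples, which we count in permutations as their Hoeffding step requires, and evaluate a fraction $\gamma$ of them on $\hat v$. They prove that, with probability $1-\delta$ over the permutations,

$$
\mathbb E_x\|\hat\phi-\phi(v)\|_1\le\varepsilon+2\gamma n\,\mathbb E_r[\eta_rK_r].\tag{1}
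$$

This noise model is due to Yan et al. (2020). Their average-case bounds concern the exact SV of $\hat v$ and also carry the factor $K_r$.

**Later estimators.** Without a predictor, $O(n\varepsilon^{-2}\log(1/\delta))$ retrainings suffice for $\ell_2$ error $\varepsilon$ (Li et al., 2026, following Li & Yu, 2024, and Chen et al., 2025). This gives $\ell_1$ error $O(n/\sqrt m)$ from $m$ retrainings.

The closest method to ours is that of Witter et al. (2025). They compute the SV of a surrogate and add an unbiased estimate of the SV of the residual. Liu et al. (2026) optimize the surrogate and the sampling law within this scheme. These guarantees need no smoothness. For residuals of size $\eta$ at every subset size, they give $\ell_1$ error $O(\eta n/\sqrt m)$. We improve on this rate by leaving most sizes uncorrected, and we show when that is possible.

**Borrowed ingredients.** We take residual correction and variance-based sampling of sizes from the works above. Evaluating all very small and very large subsets is also a known device; see Theorem 3 of Wang et al. (2021) and Kolpaczki et al. (2024). Our proofs use the entropy and bounded differences inequalities (Boucheron et al., 2013) and Assouad's method (Tsybakov, 2009). Our division of the error into a spread-out part and a sparse part parallels Talagrand's (1991) two-level concentration for the exponential measure.

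## 3 Data Valuation via Selective Correction

**Layers.** Write $N_k=\binom nk$ and $\bar k=\min\{k,n-k\}$. *Layer $k$* consists of the subsets of size $k$, and $\langle f\rangle_k$ is the average of $f$ over it. For $|S|=k$ with $0<k<n$, put

$$
z_S=\frac{\mathbf 1_S}{k}-\frac{\mathbf 1_{N\setminus S}}{n-k}.
$$

Collecting the coefficient of each subset in the SV gives

$$
\phi(f)=\frac{f(N)-f(\emptyset)}n\mathbf 1+\sum_{k=1}^{n-1}\phi^k(f),\qquad \phi^k(f)=\langle f(S)z_S\rangle_k.\tag{2}
$$

Given weights $\sigma_k\ge0$, the estimator $\mathrm{MC}(f;\sigma,T)$ draws $T$ independent subsets. Each draw picks layer $k$ with probability $q_k\propto\sigma_k/\sqrt{\bar k}$ and then a uniform $S$ in that layer. The output is the average of $f(S)z_S/q_{|S|}$, or zero if all weights vanish. Its mean is $\sum_{k:\sigma_k>0}\phi^k(f)$.

**Choosing what to correct.** Fix budgets $n\le m\le 2^{n/4}$ and $M\ge m$, and parameters $0<\eta\le1$ and $0\le L\le H\le\infty$. Define

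$$
s=\min\{k:N_k>m\},\quad \beta=\frac nm,\quad h_k=\frac{n+H}{N_k},\quad \ell_k=\frac{1+L}{N_k},\quad p_k=\min\{1,\eta\ell_k\}.
$$

Informally, $h_k$ measures how far the signs of the errors can align on layer $k$, and $p_k$ is the fraction of the layer on which the predictor can be entirely wrong. Note that $p_k\le h_k$. Let $\operatorname{clip}_k$ be the projection onto $[-\eta/\ell_k,\eta/\ell_k]$.

**Algorithm 1 (selective correction).**

1. Retrain on every layer with $\bar k<s$. Let $\phi^{\rm out}$ be the exact contribution of these layers to (2), including the first term.
2. On each layer $s\le k\le n-s$, define a base function $w$, a correction $u$ and a weight $\sigma_k$ by the table below.
3. Return $\hat\phi=\phi^{\rm out}+\mathrm{MC}(w;\mathbf 1,M)+\mathrm{MC}(u;\sigma,m)$, where both samples use only the layers $s,\dots,n-s$.

| Type of layer | Condition | $w$ | $u$ | $\sigma_k$ |
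|---|---|---|---|---|
| corrected | $p_k\ge\beta$ | $\hat v$ projected onto $[0,1]$ | $v-w$ | $\eta+\sqrt{p_k}$ |
| clipped | $p_k<\beta\le h_k$ | $\hat v$ | $\operatorname{clip}_k(v-\hat v)$ | $\eta$ |
| trusted | $h_k<\beta$ | $\hat v$ | $0$ | $0$ |

The algorithm is non-adaptive and treats $\hat v$ as a black box.

## 4 Theoretical Analysis

We begin with the estimator in (1). All proofs are in the appendices.

**Theorem 1.** *Suppose $\mathbb E\eta_r\le1$. Run permutation sampling with $T\ge Cn^2\varepsilon^{-2}\log(e/\delta)$ permutations, of which $\gamma T$ are evaluated on $\hat v$. With probability at least $1-\delta$ over the permutations,*

$$
\mathbb E_x\|\hat\phi-\phi(v)\|_1\le\varepsilon+C\gamma\,\mathbb E_r\Big[\eta_r\min\{1+H_r,\ \sqrt n+L_r\}\Big].
$$

*Both expressions in the minimum are sharp. For $0\le\lambda\le2^n$ and $0<b\le\frac12$, there are instances with $\mathbb E\eta_r\le2b$ whose expected error, as $T\to\infty$, is at least $c\gamma b(1+\lambda)$ with $H_r\le\lambda$, and at least $c\gamma b(\sqrt n+\lambda)$ with $L_r\le\lambda$.*

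Thus the factor $nK_r$ in (1) becomes $1+\log K_r$ for smooth signed errors, and $\sqrt n+\log K_r$ for smooth magnitudes. A further gain requires a different estimator. Define $\Psi=\Psi_1+\Psi_2$, where

$$
\Psi_1=\eta\sum_{s\le k\le n/2}\sqrt{\frac{\min\{h_k,\beta\}}k},\qquad
\Psi_2=\sum_{s\le k\le n/2}\sqrt{\frac{p_k\min\{p_k,\beta\}}k}.
$$

**Theorem 2.** *Algorithm 1 uses at most $5m$ retrainings and $2M$ predictions. For every $v:2^N\to[0,1]$ and every $(\eta,L,H)$-smooth error,*

$$
\mathbb E\|\hat\phi-\phi(v)\|_1\le C\Big(\Psi+\min\{p_s,\beta\}+\frac n{\sqrt M}\Big).\tag{3}
$$

**Theorem 3.** *Suppose also that $M\le2^{n/4}$ and $L\le2^n$. Consider any randomized adaptive algorithm with at most $cm$ retrainings and $cM$ predictions. There are a utility $v:2^N\to[0,1]$ and an $(\eta,L,H)$-smooth error for which*

$$
\mathbb E\|\hat\phi-\phi(v)\|_1\ge c\Big(\Psi+\frac n{\sqrt M}\Big).
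$$

*The lower bound $c\Psi$ holds even if the algorithm is given all of $\hat v$.*

The first summand of $\Psi_2$ shows that $\min\{p_s,\beta\}\le\sqrt s\,\Psi$. The two bounds therefore agree within a factor $O(\sqrt s)$. This factor is constant when $m$ is polynomial in $n$, and it is always $O(\sqrt{\log m})$.

For smooth signed errors with $H=\log K$, the retraining cost grows at most doubly logarithmically in $K$.

**Corollary 4.** *Let the error be $(1,H,H)$-smooth with $H\le2^n$, and let $2^{-n/10}\le\varepsilon\le1$. Then $O(n\varepsilon^{-2}\log(2+H))$ retrainings and $O(n^2\varepsilon^{-2})$ predictions give expected $\ell_1$ error at most $\varepsilon$.*

The density ratio is hard to measure, but it need not be known. Let $B(\lambda)$ be the expression in parentheses in (3) when $L=H=\lambda$.

**Corollary 5.** *Let the error be $(\eta,H,H)$-smooth, with $\eta$ known and $H$ unknown. Let $M\le2^{n/4}$, $e^{-n}\le\delta\le\frac12$ and $J=\log(eM/m)$. If both budgets are multiplied by $O(J\log(J/\delta))$, one can achieve $\|\hat\phi-\phi(v)\|_1\le CB(H)$ with probability at least $1-\delta$ over the error and the sampling.*

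## 5 Evaluation of the Rates

**Settings.** We evaluate $\Psi$ in closed form for $n\le m\le n^a$, with constants depending on $a$. Let $t(y)$ be the largest $k\le n/2$ with $N_k\le y$. For $n\le y\le2^n$, it has order $\log y/\log(en/\log y)$.

**Results.** Apart from the factor $k^{-1/2}$, the summands of $\Psi_1$ and $\Psi_2$ are constant up to a threshold and then decay as in Lemma 6 below. Hence

$$
\Psi_1\asymp\begin{cases}\eta\sqrt{h_s},&h_s\le\beta,\\ \eta\sqrt{\beta\,t((n+H)/\beta)},&h_s>\beta,\end{cases}
\qquad
\Psi_2\asymp\begin{cases}\min\{p_s,\sqrt{\beta p_s}\},&\eta\ell_s\le1,\\ \sqrt{\beta\,t(\eta(1+L))},&\eta\ell_s>1.\end{cases}
$$

For example, take constant $\eta$, $L=H=\log K$, unlimited predictions, and $m=\binom nj$ for a fixed $j\ge1$. Theorems 2 and 3 give the following errors.

| Smoothness | Optimal $\ell_1$ error | Guarantee for residual correction |
|---|---|---|
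| $\log K\le n$ | $1/\sqrt m$ | $n/\sqrt m$ |
| $n\le\log K\le n^2$ | $\sqrt{\log K/(nm)}$ | $n/\sqrt m$ |
| $n^2\le\log K\le2^n$ | $\sqrt{n\,t(\log K)/m}$ | $n/\sqrt m$ |

The gain tends to infinity with $n$ whenever $\log\log K=o(n)$. With arbitrary signs, that is $H=\infty$, we have $\Psi_1\asymp\eta n/\sqrt m$. Some assumption on the signs is therefore necessary to improve on that rate.

## 6 Conclusion

We have determined the irreducible error of hybrid permutation sampling under smooth prediction errors, and the best error of any algorithm with a polynomial retraining budget. Our results take the utility model as given. They neither count the cost of fitting it nor show that a particular learner has smooth errors. Closing the factor $\sqrt s$ for superpolynomial budgets remains open.

## References

- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
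- J. Castro, D. Gómez and J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research*, 2009.
- T. Chen et al. A unified framework for provably efficient algorithms to estimate Shapley values. 2025.
- A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
- P. Kolpaczki, M. Muschalik, F. Fumagalli, B. Hammer and E. Hüllermeier. SVARM-IQ: Efficient approximation of any-order Shapley interactions through stratification. arXiv:2401.13371, 2024.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
- W. Li and Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.
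- W. Li, Y. Yu and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.
- Z. Liu, K. Lee, Y. Zhang and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.
- M. Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. *Geometric Aspects of Functional Analysis*, 1991.
- A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- T. Wang, Y. Yang and R. Jia. Improving cooperative game theory-based data valuation via data utility learning. arXiv:2107.06336, 2021.
- R. T. Witter, Y. Liu and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. arXiv:2506.11849, 2025.
- T. Yan, C. Kroer and A. Peysakhovich. Evaluating and rewarding teamwork using cooperative game abstractions. arXiv:2006.09538, 2020.

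## A Preliminary Estimates

The matrix $\langle z_Sz_S^\top\rangle_k$ is invariant under permutations of the coordinates and annihilates $\mathbf 1$. Its other eigenvalues therefore all equal $\|z_S\|_2^2/(n-1)$. For $|S|=k$ and $\zeta\in\{\pm1\}^n$, we obtain

$$
\|z_S\|_1=2,\qquad\|z_S\|_2^2\le2/\bar k,\qquad\langle(\zeta\cdot z_S)^2\rangle_k\le4/\bar k.\tag{4}
$$

**Lemma 6.** *For $1\le j\le n/2$, we have $\sum_{j\le k\le n/2}\sqrt{N_j/N_k}\le C\sqrt n$. If $j\le n/4$, then $N_j/N_k\le e^{-(k-j)/4}$ on this range and the sum is at most $C$. Moreover,*

$$
2\le s\le n/8,\qquad\sum_{k<s}N_k\le2m,\qquad\beta\le2/s.
$$

*Proof.* For $k+1\le n/2$,

$$
N_k/N_{k+1}=1-\frac{n-2k-1}{n-k}\le e^{-(n-2k-1)/n}.
$$

Hence $N_j/N_{j+i}\le e^{-i(n-2j-i)/n}$ for $j+i\le n/2$. This is at most $e^{-i^2/n}$, and at most $e^{-i/4}$ if $j\le n/4$.

Next, $N_1\le m<8^{\lfloor n/8\rfloor}\le N_{\lfloor n/8\rfloor}$, which bounds $s$. Since $N_{k+1}\ge2N_k$ for $k\le n/4$, we get $\sum_{k<s}N_k\le2N_{s-1}\le2m$ and $m\ge2^{s-2}n\ge ns/2$. ∎

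Our upper bounds use smoothness only through the following weaker condition.

> $(*)$ There is a random vector $\xi$, distributed as a mixture of uniform laws on $\ell_1$-spheres of radius at most $\eta2^n$, such that $\mathrm{KL}(|x|\,\|\,|\xi|)\le L$ and $\mathrm{KL}(x\,\|\,\xi)\le H$.

A smooth error satisfies $(*)$. Give $\xi$ the same radial law as $x$; the two relative densities are then at most $e^L$ and $e^H$.

**Lemma 7.** *Assume $(*)$, for any $\eta>0$. For every family $\mathcal F\subseteq2^N$, every $\tau\ge0$ and every $0<k<n$,*

$$
\mathbb E\sum_{S\in\mathcal F}\min\{|x_S|,\tau\}^2\le C\big(\eta^2|\mathcal F|+\eta\tau(1+L)\big),\tag{5}
$$

$$
\mathbb E\sum_{S\in\mathcal F}(|x_S|-\tau)_+\le C\eta\big(|\mathcal F|e^{-\tau/(4\eta)}+1+L\big),\tag{6}
$$

$$
\mathbb E\|\phi^k(x)\|_1\le C\eta\Big(\sqrt{h_k/\bar k}+h_k\Big).\tag{7}
$$

*Proof.* Let $(W_S)$ be independent standard exponentials, with average $\bar W$. The vector $(W_S/\bar W)$ is uniform on the simplex of sum $2^n$ and is independent of $\bar W$. By Chebyshev's inequality, $\Pr(\bar W\ge\frac12)\ge\frac12$. Conditioning on this event shows that, for nonnegative nondecreasing functions $g_S$,

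$$
\mathbb E\prod_Sg_S(|\xi_S|)\le2\prod_S\mathbb Eg_S(U),\tag{8}
$$

where $U$ is exponential with mean $2\eta$. We have $\mathbb Ee^{U/(4\eta)}=2$ and $\mathbb E[U^2e^{U/(8\eta)}]\le C\eta^2$. We combine (8) with the entropy inequality

$$
\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F.
$$

For (5), assume $\tau>0$ and put $g(y)=\min\{y,\tau\}^2/(8\eta\tau)$. Since $g(y)\le y/(8\eta)$,

$$
\mathbb Ee^{g(U)}\le1+\mathbb E[g(U)e^{g(U)}]\le1+C\eta/\tau.
$$

Thus $\mathbb E\sum_{\mathcal F}g(|x_S|)\le L+\log2+C|\mathcal F|\eta/\tau$, which gives (5).

For (6), argue in the same way with $g(y)=(y-\tau)_+/(4\eta)$. In this case $\mathbb Ee^{g(U)}\le1+2e^{-\tau/(4\eta)}$.

For (7), write $\|\phi^k(x)\|_1=\max_\zeta\sum_{|S|=k}a_S^\zeta x_S$, where $a_S^\zeta=\zeta\cdot z_S/N_k$. By (4), $|a_S^\zeta|\le2/N_k$ and $\sum_S(a_S^\zeta)^2\le4/(\bar kN_k)$. Given the magnitudes of $\xi$, its signs are independent and uniform. For $0<\lambda\le N_k/(16\eta)$, inequality (8) and the bound $\cosh y\le1+y^2e^{|y|}$ give

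$$
\mathbb Ee^{\lambda\|\phi^k(\xi)\|_1}\le2\sum_\zeta\prod_S\mathbb E\cosh(\lambda a_S^\zeta U)\le2^{n+1}\exp\Big(\frac{C\lambda^2\eta^2}{\bar kN_k}\Big).
$$

Hence $\mathbb E\|\phi^k(x)\|_1\le C(n+H)/\lambda+C\lambda\eta^2/(\bar kN_k)$. Take $\lambda=\frac{N_k}{16\eta}\min\{1,(\bar kh_k)^{1/2}\}$. ∎

On layer $k$, write $x^\flat=\operatorname{clip}_k(x)$ and $x^\sharp=x-x^\flat$. Take $\tau=\eta/\ell_k$ in (5) and (6), and use $e^{-1/(4\ell)}\le4\ell$. For $0\le k\le n$, this gives

$$
\mathbb E\langle(x^\flat)^2\rangle_k\le C\eta^2,\qquad\mathbb E\langle|x^\sharp|\rangle_k\le C\eta\ell_k.\tag{9}
$$

**Lemma 8.** *Let $f$ be a random function independent of the sampled subsets. Let $\Delta$ be the expected $\ell_1$ distance between $\mathrm{MC}(f;\sigma,T)$ and $\sum_{k:\sigma_k>0}\phi^k(f)$. Then $\Delta\le4\sum_{k:\sigma_k>0}\mathbb E\langle|f|\rangle_k$. If $\mathbb E\langle f^2\rangle_k\le C\sigma_k^2$ on the sampled layers, then also*

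$$
\Delta\le C\sqrt{n/T}\,\sum_k\sigma_k/\sqrt{\bar k}.
$$

*Proof.* The first bound follows from the triangle inequality and $\|z_S\|_1=2$. For the second, (4) and Cauchy–Schwarz give $\Delta^2\le\frac nT\sum_k\frac{2\mathbb E\langle f^2\rangle_k}{\bar kq_k}$. Substitute the value of $q_k$. ∎

## B Proof of Theorem 1

Let $F_0$ be the $\ell_1$ error that would result from evaluating all $T$ permutations on $v$. Then $\mathbb EF_0\le n/\sqrt T$, and replacing one permutation changes $F_0$ by at most $2n/T$. If $\gamma=0$, the bounded differences inequality finishes the proof.

Otherwise, let $P(f)$ be the permutation estimate of $\phi(f)$ from the $\gamma T$ predicted permutations. By linearity,

$$
\|\hat\phi-\phi(v)\|_1\le F_0+\gamma\|P(x)\|_1.
$$

**Expectation.** Condition on $r$, and write $\eta,L,H$ for $\eta_r,L_r,H_r$. A random permutation has one uniformly distributed prefix in each layer, and each prefix enters at most two marginal contributions. By (9) and $\sum_k1/N_k\le C$,

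$$
\mathbb E\|\phi(x^\sharp)\|_1\le\mathbb E\|P(x^\sharp)\|_1\le2\sum_k\mathbb E\langle|x^\sharp|\rangle_k\le C\eta(1+L),
$$

$$
\mathbb E\|P(x^\flat)-\phi(x^\flat)\|_1\le\Big(\frac{4n}{\gamma T}\sum_k\mathbb E\langle(x^\flat)^2\rangle_k\Big)^{1/2}\le\frac{C\eta n}{\sqrt{\gamma T}}.
$$

We now bound $\mathbb E\|\phi(x)\|_1$ in two ways.

First, the initial term of (2) contributes at most $C\eta(1+L)$, by (6) with $\tau=0$. The other terms contribute at most $C\eta(1+H/n)$, by (7) and Lemma 6 with $j=1$. Thus $\mathbb E\|\phi(x)\|_1\le C\eta(1+H)$.

Second, (4) and Cauchy–Schwarz give $\|\phi^k(x^\flat)\|_1\le2(\langle(x^\flat)^2\rangle_k/\bar k)^{1/2}$. By (9), $\mathbb E\|\phi(x^\flat)\|_1\le C\eta\sqrt n$, and so $\mathbb E\|\phi(x)\|_1\le C\eta(\sqrt n+L)$.

Together these estimates give

$$
\gamma\,\mathbb E\big[\|P(x)\|_1\mid r\big]\le C\gamma\eta_r\min\{1+H_r,\sqrt n+L_r\}+C\eta_rn/\sqrt T.\tag{10}
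$$

**Concentration.** Fix any permutation and apply (6), with $\tau=0$, to its prefixes. Given $r$, its vector of marginal contributions for $x$ has expected $\ell_1$ norm at most $C\eta_r(n+L_r)$.

The radii with $L_r>n$ therefore contribute at most $C\gamma\mathbb E[\eta_rL_r]$ to $\gamma\mathbb E_x\|P(x)\|_1$, for every choice of permutations. Let $F_1$ be the contribution of the other radii. Since $\mathbb E\eta_r\le1$, replacing one permutation changes $F_1$ by at most $Cn/T$.

By the bounded differences inequality, with probability at least $1-\delta$, the sum $F_0+F_1$ exceeds its mean by at most $Cn\sqrt{\log(1/\delta)/T}$. Combined with (10), this proves the upper bound.

**Sharpness.** Take $v=0$, so that $\hat\phi\to\gamma\phi(x)$ as $T\to\infty$. Let $\xi$ have independent Laplace coordinates with $\mathbb E|\xi_S|=b$. Given its $\ell_1$ norm, $\xi$ is uniform on the sphere.

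First, obtain $x$ from $\xi$ by adding $b\lambda/2$ to the coordinate $N$. The relative density lies in $[e^{-\lambda/2},e^{\lambda/2}]$, so $L_r\le H_r\le\lambda$. Also $\mathbb E\eta_r\le2b$. The coordinates of $\phi(x)$ sum to $x_N-x_\emptyset$, which has mean absolute value at least $\max\{b,b\lambda/2\}$.

Second, let $x_S$ be $|\xi_S|$ times an independent random sign. For $1\le|S|\le n/4$, give this sign the mean $\mu_\theta(S)$ defined in (12) below, for any fixed $\theta$. Otherwise give it mean zero. Then $L_r=0$, and (13) gives $\mathbb E\|\phi(x)\|_1\ge\|\mathbb E\phi(x)\|_1\ge cb\sqrt n$. One of the two examples attains order $b(\sqrt n+\lambda)$. ∎

## C Proof of Theorem 2

By Lemma 6, Step 1 uses at most $4m$ retrainings. Step 3 uses at most $m$ retrainings and $M+m$ predictions. Put

$$
\Sigma_1=\sum_{\substack{s\le k\le n/2\\p_k<\beta}}p_k,\qquad
\Sigma_2=\eta\sum_{\substack{s\le k\le n/2\\h_k<\beta}}h_k.
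$$

All layer parameters are symmetric under $k\mapsto n-k$. On clipped and trusted layers, $p_k<\beta\le1$, so $p_k=\eta\ell_k$.

**Bias.** Given $x$, the bias is $\sum_{k=s}^{n-s}\phi^k(w+u-v)$. The function $w+u-v$ equals $0$ on corrected layers, $x^\sharp$ on clipped layers, and $x$ on trusted layers. By (4), (9) and (7), the expected norm of the bias is at most $C(\Sigma_1+\Psi_1+\Sigma_2)$.

**Sampling the correction.** On a corrected layer, $|u|\le\min\{|x|,1\}$. By (5) with $\tau=1$,

$$
\mathbb E\langle u^2\rangle_k\le\min\{1,C(\eta^2+\eta\ell_k)\}\le C\sigma_k^2.
$$

On a clipped layer, (9) gives the same bound. By Lemma 8, the sampling error is at most $C\sqrt\beta\sum_k\sigma_k/\sqrt{\bar k}$. This is at most $C\Psi$, because $h_k\ge\beta$ on both kinds of layer and $p_k\ge\beta$ on the corrected ones.

**Sampling the base function.** Write $w=w'+w''$, where $w''$ equals $0$ on corrected layers and $x^\sharp$ on the others. By (9), $\mathbb E\langle(w')^2\rangle_k\le C$. Apply the second bound of Lemma 8 to $w'$ and the first to $w''$. The sampling error is at most $C(n/\sqrt M+\Sigma_1)$.

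**The remaining sums.** It now suffices to prove

$$
\Sigma_1\le C(\min\{p_s,\beta\}+\Psi_2),\qquad\Sigma_2\le C\Psi_1.\tag{11}
$$

Let $j$ be the first index in $\Sigma_1$. If $j\le n/4$, Lemma 6 gives $\Sigma_1\le Cp_j\le C\min\{p_s,\beta\}$. If $j>n/4$, it gives $\Sigma_1\le C\sqrt n\,\beta$, while

$$
\Psi_2\ge\sum_{s\le k\le n/4}\beta/\sqrt k\ge c\sqrt n\,\beta.
$$

Now let $j$ be the first index in $\Sigma_2$. If $j\le n/4$, then Lemma 6, including the bound $\beta\le2/s$, gives

$$
\Sigma_2\le C\eta\min\{h_s,\beta\}\le C\eta\sqrt{\min\{h_s,\beta\}/s}\le C\Psi_1.
$$

If $j>n/4$, then $\Sigma_2\le C\eta\sqrt n\,\beta$ and $\Psi_1\ge c\eta\sqrt{n\beta}$. This proves (11). ∎

## D Proof of Theorem 3

We hide one vector of signs in many layers at once. The contributions of these layers to the SV add up, but a query examines only one layer.

### D.1 Hiding a vector of signs

Let $d=\lfloor n/2\rfloor$. For $i\le d$, put $X_i(S)=\mathbf 1[2i-1\in S]-\mathbf 1[2i\in S]$, and write $D_iy=y_{2i-1}-y_{2i}$ for $y\in\mathbb R^n$. For $\theta\in\{\pm1\}^d$ and $1\le|S|=k\le n/4$, define

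$$
\mu_\theta(S)=\sin\Big(k^{-1/2}\sum_{i\le d}\theta_iX_i(S)\Big).\tag{12}
$$

Let $S$ be uniform in layer $k$. Given $(|X_j|)_j$, the nonzero $X_j$ are independent uniform signs, and their number $R$ is at most $k$. Also,

$$
D_iz_S=\frac{nX_i}{k(n-k)},\qquad\Pr(X_i\ne0)=\frac{2k(n-k)}{n(n-1)}.
$$

It follows that $D_i\phi^k(\mu_\theta)=\theta_i\omega_k$, where

$$
\omega_k=\frac{2\sin(k^{-1/2})}{n-1}\,\mathbb E\big[\cos(k^{-1/2})^{R-1}\mid X_i\ne0\big]\ge\frac1{2n\sqrt k}.\tag{13}
$$

Here we used $\sin y\ge y/2$ on $[0,1]$ and $(1-\frac1{2k})^{k-1}\ge\frac12$.

**Lemma 9.** *Let $I\subseteq[1,n/4]$ be a set of layers, and let $T>0$. For each $k\in I$ and $\mu\in[-1,1]$, suppose we have a law for a pair $(V,Y)$, with $V\in[0,1]$, such that:*

1. *the law of $Y$ does not depend on $\mu$;*
2. *$\mathbb EV$ is affine in $\mu$ with slope $g_k>0$, and $\operatorname{Var}V\le10^{-7}g_k^2N_k/n$;*
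3. *given any value of $Y$, the KL divergence between the laws of $V$ under $\mu$ and $\mu'$ is at most $\frac n{100T}(\mu-\mu')^2$.*

*Draw $\theta$ uniformly. For $|S|\in I$, draw the pairs $(v(S),Y_S)$ independently with $\mu=\mu_\theta(S)$. Put $v=0$ elsewhere. Then any algorithm that sees all $Y_S$ and makes at most $T$ queries to $v$ has $\ell_1$ error at least $G/48$ with probability at least $1/8$, where $G=\sum_{k\in I}g_k/\sqrt k$.*

*Proof.* Let $\theta^i$ be $\theta$ with coordinate $i$ reversed. For every $S$,

$$
\sum_i(\mu_\theta(S)-\mu_{\theta^i}(S))^2\le4R/k\le4.
$$

Let $P_\theta$ be the law of everything the algorithm observes. Conditions 1 and 3 and the chain rule give $\sum_i\mathrm{KL}(P_\theta\|P_{\theta^i})\le n/25$. By Pinsker's inequality and $d\ge n/3$, the average over $i$ of the total variation distances is at most $1/4$.

The guesses $\operatorname{sign}(D_i\hat\phi)$ for $\theta_i$ are therefore wrong on an expected fraction at least $3/8$ of the indices. With probability at least $1/6$, at least $d/4$ of them are wrong.

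Put $\bar\phi=\mathbb E[\phi(v)\mid\theta]$. Since $\phi^k$ annihilates constants, (13) gives $\theta_iD_i\bar\phi\ge G/(2n)$. On the preceding event, $\|\hat\phi-\bar\phi\|_1\ge G/24$.

Finally, independence, (4) and condition 2 give

$$
\mathbb E\|\phi(v)-\bar\phi\|_1\le\sum_{k\in I}\Big(\frac{2n}{kN_k}\cdot\frac{10^{-7}g_k^2N_k}n\Big)^{1/2}\le\frac G{2000}.
$$

By Markov's inequality, this distance exceeds $G/48$ with probability at most $1/24$. ∎

### D.2 Conventions for the constructions

Let $A$ be a large absolute constant, and allow the algorithm $T=m/A$ retrainings. Put $\beta'=\min\{1,A\beta\}$. Since $s\ge2$ and $n$ is large,

$$
\beta\le\beta'\le n/T,\qquad\beta'N_k\ge An\quad(s\le k\le n/2).\tag{14}
$$

Put $b=\eta/4$ and $f(y)=e^{-|y|/b}/(2b)$. Let $\xi$ have independent coordinates with density $f$. By Chebyshev's inequality, $\|\xi\|_1\le\eta2^n/2$ except with probability $2^{-n}$.

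Suppose $x$ has density $F$ relative to $\xi$. Then $H_r\le\log(\sup F/\inf F)$. If the average of $F$ over all sign changes is identically $1$, then $L_r=0$. Conditioning on $\|x\|_1\le\eta2^n$ preserves both conclusions.

Our constructions first produce an error law $P_{\theta,v}$ for each $(\theta,v)$, which need not be smooth. We then find an event of joint probability at least $15/16$, and smooth laws that dominate $\frac12P_{\theta,v}$ on that event. By Lemma 9, the average error under the smooth laws is at least $\frac12\cdot\frac1{16}\cdot\frac G{48}$. Some admissible instance therefore has expected error at least $cG$.

In D.3–D.5, the algorithm is given all of $\hat v$.

### D.3 The term $\Psi_1$ when $H\ge An$

Replacing $H$ by $\min\{H,2^n\}$ leaves $\Psi_1$ unchanged, so assume $H\le2^n$. Let $k^*$ be the first $k\ge s$ such that $h_k\le\beta'$ or $k=\lfloor n/4\rfloor$. Put

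$$
I=\{s,\dots,k^*\},\qquad\alpha_k=c_1\sqrt{\min\{h_k,\beta'\}},
$$

where $c_1\le1/30$ is a small absolute constant chosen before $A$. Since $N_k$ at least doubles at each step in $I$,

$$
\sum_{k\in I}N_k\alpha_k^2\le3c_1^2(n+H)\le6c_1^2H.\tag{15}
$$

**The pair.** Put $\nu=\alpha_k\mu$. Let $V$ take the values $0,b,2b$ with probabilities $\frac14-\nu,\frac12,\frac14+\nu$. The prediction is $Y=V+x$. If $V\ne b$, the error has density $f$. If $V=b$, it has density

$$
f_\nu(y)=f(y)+2\nu\big(f(y+b)-f(y-b)\big).
$$

The perturbation is odd, so it does not change the law of $|x|$. Moreover, $|f_\nu/f-1|\le6|\nu|$. Outside $I$, use independent errors with density $f$.

At $Y=b+y$, the joint densities for the three values of $V$ are

$$
(\tfrac14-\nu)f(y+b),\qquad\tfrac12f(y)+\nu\big(f(y+b)-f(y-b)\big),\qquad(\tfrac14+\nu)f(y-b).
$$

Their sum does not depend on $\nu$, which is condition 1 of Lemma 9.

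Since $f(y\pm b)/f(y)\in[1/e,e]$, the conditional probabilities of $V$ are bounded below by an absolute constant and are $C$-Lipschitz in $\nu$. Their KL divergence is thus at most $Cc_1^2\beta'(\mu-\mu')^2$. This gives condition 3 for small $c_1$.

Finally, $g_k=2b\alpha_k$ and $\operatorname{Var}V\le b^2$. By (14) and $H\ge An$, we have $N_k\alpha_k^2\ge c_1^2An$. This gives condition 2 for large $A$.

**Smoothness.** Given $(\theta,v)$, the density $F$ of $x$ relative to $\xi$ is a product of ratios $f_\nu/f$. Its average over sign changes is $1$. By (15),

$$
\mathbb EF(x)=\mathbb EF(\xi)^2\le\exp\Big(36\sum_{k\in I}N_k\alpha_k^2\Big)\le e^{H/4}.
$$

So $F(x)\le e^{H/2}$ except with probability $e^{-H/4}$.

Put $F_0=\frac12\min\{F,e^{H/2}\}$, and let $\bar F_0\le\frac12$ be its average over sign changes. The density $F'=F_0+1-\bar F_0$ has sign average $1$ and takes values in $[\frac12,1+\frac12e^{H/2}]$. After conditioning on $\|x\|_1\le\eta2^n$, it defines an $(\eta,0,H)$-smooth law. This law dominates $\frac12P_{\theta,v}$ wherever $F\le e^{H/2}$ and $\|x\|_1\le\eta2^n$, as D.2 requires.

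**Size of the bound.** The quantity $G$ is a constant times the sum over $I$ of the terms of $\Psi_1$, with $\beta'$ in place of $\beta$. These terms are nonincreasing in $k$.

If $k^*=\lfloor n/4\rfloor$, then $I$ contains at least the first $n/8$ of at most $n/2$ terms. Otherwise, each term after $k^*$ is at most $\sqrt{N_{k^*}/N_k}$ times the term at $k^*$, and Lemma 6 applies. In both cases $G\ge c\Psi_1$.

### D.4 The term $\Psi_2$ when $L\ge1$

Let $k^*$ be the first $k\ge s$ such that $\eta\ell_k\le1$ or $k=\lfloor n/4\rfloor$, and put $I=\{s,\dots,k^*\}$. As in (15), $\sum_{k\in I}N_kp_k\le6\eta L$. Define

$$
\pi_k=\max\{p_k,\beta'\},\qquad a_k=\frac{p_k}{2400\,\pi_k},\qquad\alpha_k=\frac1{20}\sqrt{\beta'/\pi_k}.
$$

Let $V$ be $a_k$ times a Bernoulli variable with mean $\frac{\pi_k}2(1+\alpha_k\mu)$. Let $\hat v=\xi$ be independent of $(\theta,v)$, so that condition 1 holds.

The Bernoulli mean lies in $[\pi_k/4,3/4]$. Bounding KL by the $\chi^2$ divergence gives

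$$
\mathrm{KL}\le4\pi_k\alpha_k^2(\mu-\mu')^2=\beta'(\mu-\mu')^2/100,
$$

which is condition 3. The slope satisfies $g_k^2=a_k^2\pi_k\beta'/1600$, and $\operatorname{Var}V\le a_k^2\pi_k$. Condition 2 follows from (14).

We have $\mathbb E\|v\|_1\le\eta L/400$. Hence $\|v\|_1\le bL/2$ with probability at least $49/50$. For such $v$, the density of $x=\xi-v$ relative to $\xi$ lies in $[e^{-L/2},e^{L/2}]$. Since $L\le2^n$, we also have $\|x\|_1\le\eta2^n$ except with probability $2^{-n}$. Conditioning on this event gives an $(\eta,L,L)$-smooth law, and D.2 applies.

Finally, $g_k$ is an absolute constant times $\sqrt{p_k\min\{p_k,\beta'\}}$. The argument at the end of D.3 gives $G\ge c\Psi_2$.

### D.5 Small $H$ or small $L$

Put $\Psi_0=\eta\sqrt{n/(sN_s)}$. By Lemma 6, $\Psi_1\le C\Psi_0$ if $H<An$, and $\Psi_2\le C\Psi_0$ if $L<1$. It suffices to prove a lower bound $c\Psi_0$ for $(\eta,0,0)$-smooth errors.

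Use the pair from D.3 with $\nu=0$ on layer $s$, and put $v=0$ elsewhere. Then $x=\xi$ is independent of $v$. Condition on $\hat v$, on the algorithm's randomness and on its query answers. The unqueried values in layer $s$ remain independent, and each takes each of $0,b,2b$ with probability at least $c$.

Every data point lies in $sN_s/n$ sets of layer $s$, and at least half of the layer is unqueried. By counting incidences, at least $n/3$ points each lie in at least $sN_s/(4n)$ unqueried sets.

For such a point $i$, put $Z=\phi(v)_i-\hat\phi_i$. A set containing $i$ has coefficient $1/(sN_s)$ in $Z$. Conditionally, therefore,

$$
\mathbb EZ^2\ge\operatorname{Var}Z\ge\frac{cb^2}{nsN_s}.
$$

The variable $Z$ is an affine function of independent variables in $[0,2b]$, each with variance at least $cb^2$. Hence $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge cb/\sqrt{nsN_s}$ with probability at least $c$.

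The expected number of coordinates with an error this large is at least $cn$. Conditioning on $\|x\|_1\le\eta2^n$ reduces it by at most $n2^{-n}$ and makes the error law $(\eta,0,0)$-smooth. The expected $\ell_1$ error is thus at least $c\Psi_0$.

### D.6 The prediction budget

Apply Lemma 9 with $T=M$, with the layers $n/8\le k\le n/4$, and with constant $Y$. Let $V$ be Bernoulli with mean $\frac12(1+\alpha\mu)$, where $\alpha=\frac1{20}\sqrt{n/M}$.

Condition 3 follows as in D.4. Condition 2 holds for large $n$, because $N_k\ge2^{3n/8}$ and $M\le2^{n/4}$. Here $G\ge cn/\sqrt M$.

Let $x$ be uniform on the sphere of radius $\eta2^n$, independently of $v$. An algorithm that draws $x$ itself can simulate each prediction with one query to $v$. Since $cm+cM\le M$, the expected error is at least $cn/\sqrt M$.

Taking the largest of the bounds in D.3–D.6 proves Theorem 3. ∎

## E Proofs of the Corollaries

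**Proof of Corollary 4.** Take $\eta=1$ and $L=H$. For $k=s+i$, Lemma 6 and $N_s>m$ give $p_k\le h_k\le\beta(1+H)e^{-i/4}$. Therefore

$$
\Psi\le2\sqrt\beta\sum_{i\ge0}\frac{\min\{1,\sqrt{1+H}\,e^{-i/8}\}}{\sqrt{i+1}}\le C\sqrt{\beta\log(2+H)}.
$$

Also $\min\{p_s,\beta\}\le\sqrt\beta$. Apply Theorem 2 with $m=\lceil Cn\varepsilon^{-2}\log(2+H)\rceil$ and $M=\max\{m,\lceil Cn^2\varepsilon^{-2}\rceil\}$. The assumptions ensure $m\le2^{n/4}$ and $M=O(n^2\varepsilon^{-2})$. ∎

**Proof of Corollary 5.** We use Lepski's (1990) selection rule, together with median selection in a metric space (see Hsu & Sabato, 2016).

The function $B$ is continuous, nondecreasing and eventually constant. It lies between $n/\sqrt M$ and $Cn/\sqrt m$.

We claim that $B(\lambda+2n)\le CB(\lambda)$. Raising $\lambda$ by $2n$ multiplies $h_k$ by at most $3$ and adds at most $2\eta n/N_k$ to $p_k$. The terms involving $p_k$ are $1$-Lipschitz in it. By Lemma 6, their total increase is at most

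$$
C\eta n/N_s\le C\eta\sqrt{n/(sN_s)}\le C\Psi_1,
$$

which proves the claim.

Put $\lambda_j=\sup\{\lambda:B(\lambda)\le2^jB(0)\}$ for $j=0,1,\dots$, stopping at the first infinite value. There are $O(J)$ indices. Let $j^*$ be the first with $\lambda_j\ge H$. Then $2^{j^*}B(0)\le2B(H)$.

Let $e_j(x)$ be the expected error, given $x$, of Algorithm 1 with both smoothness parameters equal to $\lambda_j+2n$. When these are infinite, every layer is corrected and (3) holds for any predictor.

If we condition $x$ on an event of probability at least $e^{-2n}$, then $(*)$ holds with both parameters equal to $H+2n$. The proof of Theorem 2 uses only $(*)$. So for $j\ge j^*$ and a suitable absolute constant $C_1$, the event $e_j(x)>C_12^jB(0)$ has probability less than $e^{-2n}$. The union of these events has probability at most $\delta/2$. Fix $x$ outside it.

For each $j$, make $O(\log(J/\delta))$ independent runs. Let $\psi_j$ be the output that is the center of the smallest $\ell_1$ ball containing a majority of the outputs. By Markov's and Hoeffding's inequalities, with probability at least $1-\delta/2$, for every $j\ge j^*$ a majority of the runs have error at most $4C_12^jB(0)$. Any two majorities intersect, so

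$$
\|\psi_j-\phi(v)\|_1\le R_j:=12C_12^jB(0)\qquad(j\ge j^*).
$$

Return $\psi_j$ for the least $j$ such that $\|\psi_j-\psi_i\|_1\le R_j+R_i$ for all $i\ge j$. The index $j^*$ qualifies, so the chosen index is at most $j^*$. Comparing with $\psi_{j^*}$ bounds the error by $3R_{j^*}\le CB(H)$. ∎
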